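# Conditional mean embeddings at the cost of a single regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that learning the conditional expectations of all functions in the unit ball of a reproducing kernel Hilbert space (RKHS), uniformly over the ball, is statistically equivalent to learning the hardest one. From any scalar regression algorithm using $n$ observations we construct a conditional mean embedding. For every distribution, its operator-norm risk is at most a universal constant times the algorithm's largest scalar risk, plus $O(1/n)$. No smoothness, spectral or dimension assumption is needed. The construction uses $O(n\log n)$ observations, and the logarithm is necessary.

If the input distribution is known, $n$ observations suffice and the RKHS ball can be replaced by a general convex symmetric test class. This determines the minimax risk up to constants: it is the scalar minimax risk plus the squared Rademacher complexity of the test class. We also prove that any reduction with these guarantees must call the regression algorithm exponentially often.

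## 1. Introduction/Motivation

A conditional mean embedding is trained once and then used to evaluate $\mathbb E[h(Y)\mid X]$ for many functions $h$ (Song et al., 2009). In value iteration and message passing, $h$ depends on the embedding itself, so accuracy is needed for all $h$ simultaneously.

Grünewälder et al. (2012) expressed this requirement as a risk $\mathcal E$, the largest mean squared error over the unit ball of the output RKHS. Since $\mathcal E$ has no direct sample version, they bounded it by a least-squares surrogate. They identified the standard embedding with a vector-valued ridge regressor and imported a convergence theorem for that regressor. They also asked whether infinite-dimensional outputs make the rates deteriorate.

Later work answered this question for kernel estimators under source conditions. Regression theory, however, also covers sparsity, inhomogeneous smoothness, adaptation and misspecification. We ask whether all such guarantees carry over to embeddings, or whether uniformity in $h$ sometimes has a statistical cost.

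We prove that they all carry over, provided that performance is measured by the original risk $\mathcal E$. The reduction applies to every learner and holds distribution by distribution. The corresponding statement for the surrogate is false. We then derive exact minimax rates, including for test classes that are not Hilbert balls, and establish the limits of the reduction.

## 2. Background

Throughout, $n\ge2$, the spaces $\mathcal X,\mathcal Y$ are standard Borel, and $(X,Y)\sim P$. We write $\|\cdot\|_2$ for the norm of $L^2(P_X)$ and $[m]=\{1,\dots,m\}$. The letters $c,C,C_0,\dots$ denote positive universal constants.

### 2.1 Conditional mean embeddings

Let $L$ be a measurable kernel on $\mathcal Y$ with $L(y,y)\le1$ and separable RKHS $\mathcal H\ne\{0\}$. Put
$$V=L(Y,\cdot),\qquad \mu(x)=\mathbb E[V\mid X=x],\qquad f_h(x)=\mathbb E[h(Y)\mid X=x]=\langle h,\mu(x)\rangle .$$
A function $\nu:\mathcal X\to\mathcal H$ defines an operator $T_\nu h=\langle h,\nu(\cdot)\rangle$ into $L^2(P_X)$. We write $T=T_\mu$. The two risks of Grünewälder et al. are
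$$\mathcal E[\nu]=\sup_{\|h\|\le1}\|T_\nu h-f_h\|_2^2=\|T_\nu-T\|_{\rm op}^2,\qquad \mathcal E_s[\nu]=\mathbb E\|V-\nu(X)\|^2 .$$

### 2.2 Scalar regression

A *learner* $A$ maps $n$ pairs $(x_i,z_i)\in\mathcal X\times\{\pm1\}$ to a function $\mathcal X\to[-1,1]$, jointly measurably. We take it to be deterministic, since averaging over a random seed cannot increase squared error. For $f:\mathcal X\to[-1,1]$ define
$$R(f)=\mathbb E\|A(\mathbf x,\mathbf z)-f\|_2^2 ,$$
where the pairs are i.i.d. with $x_i\sim P_X$ and $\mathbb E[z_i\mid x_i]=f(x_i)$. Any guarantee for regression with responses in $[-1,1]$ bounds $R$. Our benchmark is
$$R^*=\sup_{\|h\|\le1}R(f_h).$$
Randomly rounding $h(Y_i)$ to a sign produces a sample for $f_h$. Thus $R^*$ is what $A$ guarantees when told in advance which single function $h$ will be queried.

## 3. Estimating all conditional expectations at once

### 3.1 The reduction from embeddings to scalar regression

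**Theorem 3.1 (Proof in App. B).** *For every learner $A$ on $n$ observations and every kernel $L$ as above, there is an estimator $\hat\mu$, using at most $Cn\log n$ pairs, such that for every distribution $P$,*
$$\mathbb E\,\mathcal E[\hat\mu]\le C\Big(R^*+\frac1n\Big).$$
*The estimator takes values in the unit ball of $\mathcal H$ and requires no knowledge of $P_X$ or $R^*$.*

The obvious reduction gives much less. Use $n$ pairs to find the leading $d$ eigenvectors of the empirical second moment of $V$, and use $n$ more to regress each of these coordinates. The risk is at most $2(dR^*+1/d+n^{-1/2})$. For the best $d$, this is of order $(R^*+1/n)^{1/2}$.

There are two obstacles to doing better. The learner is nonlinear in its labels, and any given sample may be bad for some directions $h$. The proof has three steps.

1. We run $A$ on pure noise labels. Correlating its outputs with the real data locates a subspace of dimension $O(nR^*+1)$, outside which $T$ is negligible.
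2. On this subspace, we replace the learner's predictions by a single function that is linear in $h$. It is accurate in expectation for each fixed $h$.
3. We combine logarithmically many such functions. Matrix-valued weights let each copy contribute in the directions where it is accurate. These weights are unknown, but one further sample suffices to compete with them.

### 3.2 Some consequences of the reduction

Any scalar bound $R(f)\le\Psi(f,P_X)$ becomes
$$\mathbb E\,\mathcal E[\hat\mu]\le C\Big(\sup_{\|h\|\le1}\Psi(f_h,P_X)+\frac1n\Big).$$
The bound $\Psi$ may be an oracle inequality with an approximation term, or it may depend on an unknown smoothness or intrinsic dimension. Different functions $f_h$ may be best approximated by different models. Since the supremum in $\mathcal E$ is inside the expectation, the guarantee covers any number of queries chosen after seeing the data.

### 3.3 Why the surrogate risk does not suffice

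The excess surrogate risk is $\mathcal E_s[\nu]-\mathcal E_s[\mu]=\|T_\nu-T\|_{\rm HS}^2$, and it admits no such reduction. Let $X$ be uniform on $[2N]$ and let $Y=\sigma_Xe_X\in\mathbb R^{2N}$, with unknown signs $\sigma_x$ and the linear kernel. The learner that outputs zero has $R^*=1/(2N)$. A sample of size $N$ leaves at least half of the signs unseen. Averaged over uniform signs, every estimator therefore has excess surrogate risk at least $1/2$.

## 4. Exact convergence rates for embeddings

When $P_X$ is known, we can remove the logarithm, return a genuine conditional distribution, and treat general test functions.

### 4.1 Convergence theorems

A *test class* is a nonempty convex symmetric set $\mathcal G$ of measurable functions $\mathcal Y\to[-1,1]$ such that $\mathcal Y$ is separable under the pseudometric $\sup_{h\in\mathcal G}|h(y)-h(y')|$. With independent uniform signs $\varepsilon_i$, put
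$$\rho_n=\sup_{y_1,\dots,y_n}\mathbb E\sup_{h\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_ih(y_i).$$
For a Markov kernel $\kappa$ from $\mathcal X$ to $\mathcal Y$, let $\kappa h(x)=\int h(y)\,\kappa(x,dy)$. Define
$$\mathcal E_{\mathcal G}[\kappa]=\sup_{h\in\mathcal G}\|\kappa h-f_h\|_2^2,\qquad R^*=\sup_{h\in\mathcal G}R(f_h).$$
The unit ball of $\mathcal H$ is a test class with $\rho_n\le n^{-1/2}$. For this class, $\mathcal E_{\mathcal G}[\kappa]$ is the risk $\mathcal E$ of the embedding of $\kappa$.

**Theorem 4.1 (Proof in App. C).** *For every learner $A$, test class $\mathcal G$ and marginal $P_X$, there is an estimated Markov kernel $\hat\kappa$, using $n$ pairs, such that for every $P$ with this marginal,*
$$\mathbb E\,\mathcal E_{\mathcal G}[\hat\kappa]\le C\Big(R^*+\rho_n^2+\frac1n\Big).$$

Fix $P_X$ and a nonempty class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. Let $\mathfrak r_n=\inf_A\sup_{f\in\mathcal F}R(f)$ be its scalar minimax risk. Let $\mathfrak M_n$ be the minimax value of $\mathbb E\,\mathcal E_{\mathcal G}$, from $n$ pairs, over distributions with marginal $P_X$ that satisfy
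$$f_h\in\mathcal F\quad\text{for all }h\in\mathcal G.\tag{1}$$

**Corollary 4.2 (Proof in App. C).** *Suppose that $\mathcal F$ is closed under $f\mapsto a+bf$ for $|a|+|b|\le1$. Put $\omega=\frac12\sup_{h,y,y'}|h(y)-h(y')|$. Then*
$$c\,\omega^2(\mathfrak r_n+\rho_n^2)\le\mathfrak M_n\le C(\mathfrak r_n+\rho_n^2).$$
*For an RKHS ball of any dimension, $\omega^2\mathfrak r_n\le\mathfrak M_n\le C\mathfrak r_n$.*

The factor $\omega$ only reflects the scaling of the test class. Inserting standard scalar rates, with uniform $P_X$, gives the following examples.

| Regression class $\mathcal F$ | Test class $\mathcal G$ | Order of $\mathfrak M_n$ |
|---|---|---|
| Bounded variation on $[0,1]$ | any RKHS ball with $\omega>0$ | $n^{-2/3}$ |
| $s$-sparse affine functions on $\{\pm1\}^p$ | any RKHS ball | at most $s\log(ep/s)/n$ |
| $\beta$-Hölder on $[0,1]^p$ | bounded Lipschitz on $[0,1]^q$, $q\ge3$ | $n^{-2\beta/(2\beta+p)}+n^{-2/q}$ |

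In the last example, the input and output dimensions enter through separate terms.

**State of the art for embeddings.** Li et al. (2022, 2024) obtained optimal surrogate rates for ridge regression with infinite-dimensional outputs under Hilbert–Schmidt source conditions. Mollenhauer et al. (2022) studied spectral regularisation for operator regression. The closest result for $\mathcal E$ is due to Kostic et al. (2023), who proved sharp operator-norm bounds for low-rank kernel estimators under source and eigenvalue conditions. Particular neural and tree-based estimators were analysed by Anancharoenkij and Ponnoprat (2026) and Ramos et al. (2026). Raman et al. (2023) gave general reductions from multioutput to scalar learning, with bounds that grow with the number of outputs.

**Comparison.** Those results concern specific estimators or a finite output dimension. Theorems 3.1 and 4.1 compare with an arbitrary learner on the actual distribution, with universal constants. In particular, they cover classes such as bounded variation, for which linear smoothers are classically suboptimal (Donoho and Johnstone, 1998).

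### 4.2 Assumptions

The two theorems require only boundedness and separability. Condition (1) extends the usual assumption that conditional expectations lie in an input RKHS, but $\mathcal F$ need not be convex or satisfy any entropy bound. The closure condition in Corollary 4.2 ensures that the model contains the scalar problem and all product distributions.

## 5. Limits of the reduction

The following statements hold for all sufficiently large $n$, and all the examples use finite spaces.

**Theorem 5.1 (Proof in App. D).** *For every $N\ge n$ there are a kernel, a learner on $n$ observations and a family of distributions with the following property. Every estimator using $N$ pairs satisfies, for some member of the family,*
$$\mathbb E\,\mathcal E[\hat\mu]\ge c\,n^{n/(3N)}(R^*+1/n).$$

Hence the sample size $n\log n$ in Theorem 3.1 has the optimal order. That theorem also depends on the Hilbert structure: for general test classes, not knowing $P_X$ can cost a polynomial factor.

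**Proposition 5.2 (Proof in App. D).** *There are a test class, a learner and a family of distributions with $R^*+\rho_n^2\le Cn^{-1/4}$, on which every estimator using $\lfloor n^{3/2}/(2\log n)\rfloor$ pairs has worst-case risk at least $1/4$.*

Our estimators are not computationally efficient. For a general reduction this is unavoidable. A *call* submits any $n$ labelled points to $A$ and receives the whole fitted function.

**Theorem 5.3 (Proof in App. D).** *For every $N$ there are a kernel and a known marginal with the following property. Suppose an estimator uses $N$ pairs and accesses the learner through at most $Q$ adaptive calls, where $2\le Q\le\exp(cn^{1/3})$. Then for some learner and distribution,*
$$R^*\le Cn^{-2/3}\qquad\text{and}\qquad\mathbb E\,\mathcal E[\hat\mu]\ge\frac{c\,n^{-1/3}}{\log Q}.$$

At this risk level, the square-root loss of coordinatewise regression is therefore optimal, up to a logarithm, among reductions with polynomially many calls.

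## 6. Outlook

Under the risk $\mathcal E$, the statistical theory of embeddings reduces to that of scalar regression. Two questions remain. Theorem 5.3 leaves room for efficient methods that exploit a particular class, and it would be useful to know which classes admit them. The learner in Theorem 5.1 exploits information carried by the input distribution. We do not know whether the logarithm can be removed for learners whose guarantee holds under every marginal.

# SUPPLEMENTARY

## A. Standard tools

**(F1) Talagrand's inequality** (Bousquet, 2002). Let $\xi_i$ be i.i.d., and let $Z=\sup_\phi|N^{-1}\sum_{i\le N}\phi(\xi_i)-\mathbb E\phi|$ over a pointwise separable class with $|\phi|\le b$ and $\mathbb E\phi^2\le\sigma^2$. With probability at least $1-e^{-s}$,
$$Z\le2\mathbb EZ+C\big(\sigma\sqrt{s/N}+bs/N\big).$$

**(F2) Matrix Chernoff bounds** (Tropp, 2012). Let $\bar Z$ be the mean of $B$ i.i.d. $k\times k$ matrices with $0\preceq Z_b\preceq I$.

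- If $\mathbb EZ_1\succeq aI$, then $\bar Z\succeq aI/2$ with probability at least $1-ke^{-aB/8}$.
- With probability at least $1-e^{-s}$, we have $\|\bar Z\|\le2\|\mathbb EZ_1\|+(\log k+s)/B$.

**(F3) Relative entropy.** The divergence of a sign with mean $a$ from one with mean $b$ is at most $(a-b)^2/(1-b^2)$. By data processing, $\mathbb P(E)\ge1/2$ implies $\mathbb Q(E)\ge\frac14e^{-2\mathrm{KL}(\mathbb P\|\mathbb Q)}$. The Donsker–Varadhan inequality states that
$$\int F\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^Fd\pi .$$

Both upper bounds are first proved for a given accuracy $r$. The method of Lepski (1990) then selects $r$.

**Lemma A.1.** *Let $r_j^2=2^j/n$ for $0\le j\le J=\lceil\log_2n\rceil$, and let $C_0\ge2$. Let $\hat\theta_j$ estimate $\theta$ in a pseudometric $\mathsf d\le2$, with*
$$\Pr\{\mathsf d(\hat\theta_j,\theta)>C_0r_j\}\le C_0(e^{-2^j}+n^{-2})\quad\text{whenever }r_j\ge r_*.$$
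*Suppose that, with probability at least $1-1/n$, observable numbers $\hat d_{ij}$ are all within a factor $C_0$ of $\mathsf d(\hat\theta_i,\hat\theta_j)+n^{-1/2}$. Then an index $\hat\jmath$, chosen without knowing $r_*$, satisfies $\mathbb E\,\mathsf d(\hat\theta_{\hat\jmath},\theta)^2\le C(r_*^2+1/n)$.*

*Proof.* Let $\hat\jmath$ be the least $j$ such that $\hat d_{ij}\le3C_0^2r_i$ for all $i>j$. Say that $i$ succeeds if $\mathsf d(\hat\theta_i,\theta)\le C_0r_i$. Index $J$ always succeeds.

Let $j_*$ be the least index with $r_{j_*}\ge r_*$, or $J$ if there is none. Let $j\ge j_*$ be least such that all $i\ge j$ succeed. When the distance estimates are valid, $\hat\jmath\le j$, and so $\mathsf d(\hat\theta_{\hat\jmath},\theta)\le(3C_0^3+C_0)r_j$. Moreover,
$$\mathbb Er_j^2\le r_{j_*}^2+\sum_{j_*\le i<J}2r_i^2\Pr\{i\text{ fails}\}\le2r_*^2+C/n.$$
Invalid distance estimates contribute at most $4/n$. ∎

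## B. Proof of Theorem 3.1

Fix $r$ with $1/n\le r^2\le2$. The construction is defined for every such $r$, and its analysis assumes $r^2\ge R^*$. Put
$$D=nr^2,\quad\tau=16r,\quad M=\lceil8e^{16n\tau^2}\rceil,\quad k_0=\lceil3\log(2M)\rceil,\quad t=\min(D,2\log n).$$
Then $k_0\le CD$, $t\ge1$ and $\log D\le t$. We can therefore choose $B=\lceil Ct\rceil$ so that $2k_0e^{-B/32}\le e^{-t}$.

We use $B$ unlabelled blocks, $B$ labelled blocks, and three further labelled samples $S_1,S_2,S_3$. All are independent and have size $n$.

### B.1 Running the learner on noise

Let $F\subset L^2(P_X)$ be spanned by the left singular vectors of $T$ with singular value at least $\tau$, and let $\Pi$ project onto $F$. Since $T$ is Hilbert–Schmidt, $F$ is finite dimensional. For every unit $\psi\in F$, we have $\tau\psi=f_h$ for some $\|h\|\le1$.

For each unlabelled block $\mathbf x$, form the list of outputs of $A$ on $M$ independent uniform labellings. The idea of obtaining covers from artificial labellings is due to Benedek and Itai (1991); see also Hopkins et al. (2022).

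**Lemma B.1.** *For each fixed unit $\psi\in F$, with probability at least $1/2$ the list contains a function $u$ with $\|u/\tau-\psi\|_2\le1/4$. Consequently $\dim F\le k_0$.*

*Proof.* Put $f=\tau\psi$. With labels generated from $f$, the probability that $\|A-f\|_2>\tau/4$ is at most $1/16$. By two applications of Markov's inequality, with probability at least $3/4$ over $\mathbf x$, this failure probability given $\mathbf x$ is at most $1/2$ and $\sum_if(x_i)^2\le8n\tau^2$.

For such a block, (F3) shows that a uniform labelling succeeds with probability at least $\frac14e^{-16n\tau^2}$. The list therefore succeeds with probability at least $\frac34(1-e^{-2})>\frac12$.

Now draw $\psi$ uniformly from the unit sphere of $F$, and let $k=\dim F$. The points approximated by any one $u$ form a set of diameter at most $1/2$. They lie in a cap $\{\langle\psi,\psi_0\rangle\ge7/8\}$, which has measure at most $e^{-k(7/8)^2/2}\le e^{-k/3}$. Thus $1/2\le Me^{-k/3}$. ∎

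### B.2 Reducing the output dimension

**Lemma B.2.** *The lists and $S_1$ determine a subspace $W\subset\mathcal H$, with $1\le\dim W\le2k_0$, such that $\|T|_{W^\perp}\|\le Cr$ with probability at least $1-3e^{-t}$.*

*Proof.* **Empirical correlations.** For a listed function $u$, use $S_1$ to form
$$q_u=\frac1n\sum_iu(X_i)^2,\qquad v_u=\frac1{n\tau}\sum_iu(X_i)V_i.$$
Call a block *accurate* if every function in its list satisfies
$$|q_u-\|u\|_2^2|+\|\tau v_u-T^*u\|\le C_1(r\|u\|_2+r^2).$$
Each deviation has expectation at most $\|u\|_2/\sqrt n$. Apply (F1) with $s=D+\log(16BM)\le CD$. For a suitable $C_1$, each block is inaccurate with probability at most $e^{-D}/(8B)$.

Retain $u$ if $q_u\le4\tau^2+C_1(2r\tau+r^2)$. In an accurate block, every $u$ with $\|u\|_2\le2\tau$ is retained, and every retained $u$ has $\|u\|_2\le Cr$. Write $\bar u=\Pi u/\tau$. Since $\|T^*(I-\Pi)\|\le\tau$, the retained functions of an accurate block satisfy
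$$\|v_u-T^*\bar u\|\le C_2r.\tag{2}$$

**An ellipsoid for each block.** We use the optimal design argument of Kiefer and Wolfowitz (1960). For a probability vector $p$ on the retained functions of block $b$, put
$$K_b=k_0\sum_up_u\,v_u\otimes v_u,\qquad\Sigma_b=r^2I+K_b.$$
Choose $p$ to maximise $\log\det(I+K_b/r^2)$. If nothing is retained, set $K_b=0$. Let $W$ be spanned by the leading $2k_0$ eigenvectors of $\bar K=B^{-1}\sum_bK_b$, or let $W=\mathcal H$ if the dimension of $\mathcal H$ is smaller.

For an accurate block, (2) bounds the trace of $K_b$ on $(T^*F)^\perp$ by $k_0C_2^2r^2$. Since $\dim T^*F\le k_0$, the decreasingly ordered eigenvalues satisfy
$$\sum_{i>k_0}\lambda_i(K_b)\le k_0C_2^2r^2.\tag{3}$$
If all blocks are accurate, the same argument applies to $\bar K$. In that case $\langle h,\bar Kh\rangle\le C_2^2r^2$ for every unit $h\perp W$.

First-order optimality of $p$, followed by (3), gives
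$$\langle v_u,\Sigma_b^{-1}v_u\rangle\le\frac1{k_0}\operatorname{tr}(K_b\Sigma_b^{-1})\le1+C_2^2$$
for every retained $u$ in an accurate block. Define $J_b=\Sigma_b^{-1/2}T^*|_F$. By (2), these functions satisfy $\|J_b\bar u\|\le C_3:=\sqrt{1+C_2^2}+C_2$.

**Combining the blocks.** Within $F$, let $\Pi_b$ project onto the eigenvectors of $J_b^*J_b$ with eigenvalue at most $16C_3^2$. The last bound implies $\|(I-\Pi_b)\bar u\|_2\le1/4$. If an accurate block approximates $\psi$ as in Lemma B.1, the approximating function is retained. Hence $\|(I-\Pi_b)\psi\|_2\le1/2$, and $\langle\psi,\Pi_b\psi\rangle\ge3/4$.

By Markov's inequality, outside an event of probability $e^{-D}$, the conditional probability of inaccuracy given $S_1$ is at most $1/8$. Given such an $S_1$, the $\Pi_b$ are i.i.d. and
$$\mathbb E[\Pi_b\mid S_1]\succeq\tfrac34\big(\tfrac12-\tfrac18\big)I\succeq\tfrac14I.$$
By (F2), with overall probability at least $1-3e^{-t}$, all blocks are accurate and $B^{-1}\sum_b\Pi_b\succeq I/8$.

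We have $\Pi Th=J_b^*\Sigma_b^{1/2}h$ and $\|\Pi_bJ_b^*\|\le4C_3$. For unit $h\perp W$, it follows that
$$\|\Pi Th\|_2^2\le\frac8B\sum_b\|\Pi_b\Pi Th\|_2^2\le128C_3^2\big(r^2+\langle h,\bar Kh\rangle\big)\le Cr^2.$$
Finally, $\|(I-\Pi)Th\|_2\le\tau$. ∎

### B.3 Making predictions linear in the test function

From now on condition on $W$, and put $d=\dim W$. An *expert* is a pair $(h,g)$, where $h\in W$, $\|h\|\le1$ and $g:\mathcal X\to[-1,1]$. The next lemma adapts forecasting with expert-specific losses (Chernov and Vovk, 2009), using the product update of Cesa-Bianchi et al. (2007).

**Lemma B.3.** *Given a probability measure $\pi$ on experts and $n$ fresh pairs, one can construct $\nu$, with values in the unit ball of $W$, such that*
$$\mathbb E\int\exp\Big(\frac n{64}\big[\|T_\nu h-f_h\|_2^2-\|g-f_h\|_2^2\big]\Big)d\pi\le1.$$

*Proof.* Start with weights $w_1\equiv1$. At step $i$, let $\nu_i(x)$ be the least-norm minimiser, over the unit ball of $W$, of
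$$p\mapsto\int w_i\,(g(x)-\langle h,p\rangle)^2d\pi.$$
For each expert put
$$a_i=g-T_{\nu_i}h,\qquad y_i=\tfrac1{16}a_i(X_i)\langle h,V_i-\nu_i(X_i)\rangle,\qquad w_{i+1}=w_i(1+y_i).$$
Then $|y_i|\le1/4$. The optimality condition for $\nu_i(X_i)$, tested at the projection of $V_i$ onto $W$, gives $\int w_iy_i\,d\pi\le0$. Hence $\int w_{n+1}d\pi\le1$.

Let $e_i=f_h-T_{\nu_i}h$. For $|y|\le1/4$ we have $(1+y)^{-1}\le1-y+2y^2$. Therefore
$$\mathbb E\big[(1+y_i)^{-1}\mid\text{past}\big]\le1-\frac{\langle a_i,e_i\rangle}{16}+\frac{\|a_i\|_2^2}{32}=1-\frac{\|e_i\|_2^2-\|g-f_h\|_2^2}{32}.$$
With $U=\sum_i(\|e_i\|_2^2-\|g-f_h\|_2^2)$, iteration gives $\mathbb E[w_{n+1}^{-1}e^{U/32}]\le1$. By Cauchy–Schwarz, $\mathbb E\int e^{U/64}d\pi\le1$. Take $\nu=n^{-1}\sum_i\nu_i$ and use convexity. ∎

Fix a $1/2$-net $\mathcal N$ of the unit sphere of $W$, with $|\mathcal N|\le5^d$. The maximum of any seminorm on the sphere is at most twice its maximum on $\mathcal N$.

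For each labelled block $b$ and each $h\in\mathcal N$, randomly round the responses $h(Y_i)$ and run $A$, obtaining $g_{b,h}$. Apply Lemma B.3 to the uniform measure on the experts $(h,g_{b,h})$, using the same sample $S_2$ for every $b$. Call the result $\nu_b$, and put $\Delta_b=(T_{\nu_b}-T)|_W$.

Given $S_2$, the $\Delta_b$ are i.i.d. Since $\mathbb E\|g_{b,h}-f_h\|_2^2\le r^2$, Lemma B.3 and conditional Jensen give
$$\mathbb E\sum_{h\in\mathcal N}\exp\Big(\frac n{64}\big(\mathbb E[\|\Delta_1h\|_2^2\mid S_2]-r^2\big)\Big)\le5^d.$$
By Markov's inequality, with probability at least $1-e^{-D}$, all these conditional expectations are at most $r^2+64(d\log5+D)/n\le Cr^2$. Passing from the net to the sphere gives
$$\mathbb E[\Delta_b^*\Delta_b\mid S_2]\preceq\beta^2I,\qquad\beta=C_4r.\tag{4}$$

### B.4 From fixed directions to all directions

Condition on an $S_2$ satisfying (4). For the analysis only, define
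$$\mathcal I=\{b:\|\Delta_b\|_{\rm HS}^2\le4d\beta^2\},\qquad Z_b=\mathbf 1_{\{b\in\mathcal I\}}\big(I+\Delta_b^*\Delta_b/\beta^2\big)^{-1}.$$
We have $\Pr(b\notin\mathcal I)\le1/4$, and $(1+x)^{-1}\ge(3-x)/4$ for $x\ge0$. Hence $\mathbb EZ_b\succeq I/4$. By (F2), with probability at least $1-e^{-t}$, the mean $\bar Z$ satisfies $\bar Z\succeq I/8$.

On this event, for unit $h\in W$ put $w_b^*=Z_b\bar Z^{-1}h$. Since $\|\Delta_bZ_b\|\le\beta/2$,
$$\frac1B\sum_{b\in\mathcal I}w_b^*=h,\qquad\|w_b^*\|\le8,\qquad\|\Delta_bw_b^*\|_2\le4\beta.\tag{5}$$

We now define an observable measure $\pi$ on experts. Draw $h$ uniformly from $\mathcal N$, draw a nonempty $\mathcal J\subset[B]$ uniformly, and put $a=\min\mathcal J$. For $b\in\mathcal J$, draw independent $w_b\sim N(0,(B/d)I_W)$. Let $g$ be the clipping to $[-1,1]$ of
$$\tilde g=\langle h,\nu_a\rangle+\frac1B\sum_{b\in\mathcal J}\langle w_b,\nu_b-\nu_a\rangle.$$
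Apply Lemma B.3 to $\pi$ and $S_3$, and call the result $\hat\mu_r$. With probability at least $1-e^{-D}$, the integral in that lemma is at most $e^D$.

For $h\in\mathcal N$, let $\pi_h$ fix this $h$, fix $\mathcal J=\mathcal I$, and shift the Gaussian means to $w_b^*$. By (5),
$$\mathrm{KL}(\pi_h\|\pi)\le d\log5+B\log2+32d\le CD.$$
Under $\pi_h$,
$$\tilde g-f_h=\Delta_ah+\frac1B\sum_{b\in\mathcal I}(\Delta_b-\Delta_a)w_b.$$
Its mean is $B^{-1}\sum_b\Delta_bw_b^*$, which has norm at most $4\beta$. Its total variance is
$$\frac1{Bd}\sum_{b\in\mathcal I}\|\Delta_b-\Delta_a\|_{\rm HS}^2\le16\beta^2.$$
Clipping cannot increase the error, so $\int\|g-f_h\|_2^2\,d\pi_h\le32\beta^2$. The Donsker–Varadhan inequality now gives, simultaneously for all $h\in\mathcal N$,
$$\|T_{\hat\mu_r}h-f_h\|_2^2\le32\beta^2+CD/n\le Cr^2.$$
This bound extends to the unit sphere of $W$. On $W^\perp$ the estimate vanishes and Lemma B.2 applies. Altogether,
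$$\Pr\{\mathcal E[\hat\mu_r]>Cr^2\}\le6e^{-t}\le6(e^{-D}+n^{-2}).$$

### B.5 Selecting the accuracy

Run the construction for every $r_j$ of Lemma A.1, reusing the same $O(n\log n)$ observations. Each difference $\nu=\hat\mu_{r_i}-\hat\mu_{r_j}$ has pointwise norm at most $2$ and takes values in a space of dimension at most $Cn$. With $m=\lceil n\log n\rceil$ fresh inputs, put
$$\hat d_{ij}=\Big\|\frac1m\sum_{l\le m}\nu(X_l)\otimes\nu(X_l)\Big\|^{1/2}+n^{-1/2}.$$
Take $s=C\log n$ in (F1) and (F2). By (F2), the matrix norm is at most $2\|T_\nu\|^2+C/n$. By (F1), applied to $\langle h,\nu\rangle^2$ for a leading right singular vector $h$ of $T_\nu$, it is at least $\|T_\nu\|^2/2-C/n$. These bounds hold for all pairs with probability at least $1-1/n$. Lemma A.1 with $r_*^2=R^*$ completes the proof. ∎

## C. Known input distribution

Write $\mathsf d(\kappa,\kappa')=\sup_{h\in\mathcal G}\|\kappa h-\kappa'h\|_2$, and let $\kappa^*$ be the true conditional distribution. The vectors $(h(y))_{h\in\mathcal G}$ generate a separable Banach subspace $\mathbb V$ of $\ell^\infty(\mathcal G)$. Kernels define elements of the separable space $L^2(P_X;\mathbb V)$, whose norm dominates $\mathsf d$. Thus every set of kernels is separable under $\mathsf d$.

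Fix $r\ge n^{-1/2}$ and put $D=nr^2$. The following sets depend only on $A$, $\mathcal G$ and $P_X$:
$$\mathcal F_r=\{f:|f|\le1,\ R(sf)\le r^2\text{ for all }s\in[0,1]\},\qquad\mathcal M_r=\{\kappa:\kappa\mathcal G\subset\mathcal F_r\}.$$
If $r^2\ge R^*$, then $\kappa^*\in\mathcal M_r$. We follow the localisation principle of Le Cam (1973) and Birgé (1983). The main additional step is Lemma C.2, which gives one small net for all test functions at once.

### C.1 Local nets

**Lemma C.1.** *Let $\delta\ge16r$, $a\ge1$ and $|g|\le1$. Any $\delta$-separated subset of $\mathcal F_r$ within distance $a\delta$ of $g$ has at most $e^{174a^2D}$ elements.*

*Proof.* Put $s=8r/\delta\le1/2$. For the separated functions $f$, the events $\{\|A-sf\|_2<4r\}$ are disjoint. Each has probability at least $1/2$ under the sample law with regression function $sf$. By (F3), the divergence of this law from the one for $sg$ is at most $86a^2D$. Each event therefore has probability at least $\frac14e^{-172a^2D}$ under the law for $sg$. ∎

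**Lemma C.2.** *Let $\kappa_0\in\mathcal M_r$ and $\epsilon\ge1536r$. The set*
$$\{(\kappa-\kappa_0)h:\ \kappa\in\mathcal M_r,\ \mathsf d(\kappa,\kappa_0)\le\epsilon,\ h\in\mathcal G\}$$
*has an $\epsilon/16$-net $\mathcal U$ consisting of at most $e^{CD}$ functions bounded by $3$.*

*Proof.* Put $\eta=1/96$, $\delta=\eta\epsilon$ and $K=\kappa_0\mathcal G$. The set $K\subset\mathcal F_r$ is convex and symmetric. Let $\mathbb B$ be the unit ball of $L^2(P_X)$. We first adapt the covering argument of Ruzsa (1999).

Let $S$ be a maximal $2\delta/\eta$-separated subset of $K$. By Lemma C.1, $S$ is finite, and every $\delta$-separated subset of $K$ has at most $e^{CD}|S|$ elements.

Suppose the differences of distinct elements of $Z\subset K$ lie outside $2\eta K+2\delta\mathbb B$. Then the points $(z+\eta s)/2$, for $z\in Z$ and $s\in S$, lie in $K$ and are $\delta$-separated. Hence $|Z|\le e^{CD}$. A maximal such $Z$ satisfies
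$$K\subset Z+2\eta K+2\delta\mathbb B.$$

For each $z\in Z$, take a maximal $\delta$-separated subset $\mathcal N_z$ of $\mathcal F_r\cap(z/2+97\delta\mathbb B)$. Put $\mathcal U=\{2g-z:z\in Z,\ g\in\mathcal N_z\}$. By Lemma C.1, $|\mathcal U|\le e^{CD}$.

Given $\kappa$ and $h$, choose $z\in Z$ and $h_1\in\mathcal G$ with $\|\kappa_0h-z-2\eta\kappa_0h_1\|_2\le2\delta$. Then $h'=h/2-\eta h_1$ belongs to $\mathcal G$, and $\|\kappa_0h'-z/2\|_2\le\delta$. Hence $\|\kappa h'-z/2\|_2\le97\delta$, and some $g\in\mathcal N_z$ is within $\delta$ of $\kappa h'$. Therefore
$$\|2g-z-(\kappa-\kappa_0)h\|_2\le4\delta+2\eta\epsilon=\epsilon/16.\qquad∎$$

### C.2 Proof of Theorem 4.1

**A weighted Rademacher bound.** For $N\le n$, $a\in\mathbb R^N$ and any points $y_i$,
$$\mathbb E\sup_{h\in\mathcal G}\sum_{i\le N}\varepsilon_ia_ih(y_i)\le3\sqrt n\,\rho_n\|a\|.\tag{6}$$
We use a standard replication argument. Scale so that $\|a\|^2=n$, and let $\zeta_i$ be independent sums of $\lceil a_i^2\rceil$ uniform signs. Khintchine's inequality gives $\mathbb E|\zeta_i|\ge|a_i|/\sqrt2$. By contraction and Jensen's inequality, the left side of (6) is at most $\sqrt2\,\mathbb E\sup_h\sum_i\zeta_ih(y_i)$. This sum contains at most $2n$ signs, so the bound is at most $2\sqrt2\,n\rho_n$.

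**Halving the error.** Assume $r^2\ge\max(R^*,\rho_n^2)$. Suppose that $\kappa_0\in\mathcal M_r$ satisfies $\mathsf d(\kappa_0,\kappa^*)<\epsilon$, where $\epsilon\ge1536r$. Let $\mathcal W$ consist of the differences of elements of $\mathcal U$ that have norm at most $3\epsilon$. With $N\le n$ fresh pairs, define
$$\Delta(\kappa)=\max_{w\in\mathcal W}\sup_{h\in\mathcal G}\Big|\frac1N\sum_iw(X_i)h(Y_i)-\langle w,\kappa h\rangle\Big|.$$
For $\kappa=\kappa^*$ and fixed $w$, symmetrisation and (6) bound the expected supremum by $18\epsilon\sqrt{D/N}$. Let $j\ge1$. By (F1) and a union bound, if $N\ge C_1(D+j)/\epsilon^2$, then $\Delta(\kappa^*)<\epsilon^2/16$ with probability at least $1-e^{-D-j}$.

From a fixed dense sequence in $\mathcal M_r$, select the first $\kappa_1$ with $\mathsf d(\kappa_1,\kappa_0)<\epsilon$ and $\Delta(\kappa_1)<\epsilon^2/16$. If there is none, keep $\kappa_0$. On the preceding event such an element exists, because both conditions are open and hold at $\kappa^*$.

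For any $h\in\mathcal G$, Lemma C.2 provides $w\in\mathcal W$ within $\epsilon/8$ of $e=(\kappa_1-\kappa^*)h$. Thus
$$\|e\|_2(\|e\|_2-\epsilon/8)\le\langle w,e\rangle\le\epsilon^2/8.$$
It follows that $\mathsf d(\kappa_1,\kappa^*)\le0.43\epsilon<\epsilon/2$.

**Iteration.** Let $\epsilon_j=2^j\Lambda r$, for a large universal constant $\Lambda\ge1536$. If $\epsilon_0>2$ or $\mathcal M_r$ is empty, return any kernel. Otherwise, start from the first element of the dense sequence, at the least index $j$ with $\epsilon_j>2$. Apply the halving step at this index and at each lower index down to $1$, using $N_j=\lceil C_1(D+j)/\epsilon_j^2\rceil$ fresh pairs. Since every $\epsilon_j$ used is at most $4$,
$$\sum_jN_j\le\frac{Cn}{\Lambda^2}\sum_{j\ge1}(1+j)4^{-j}\le n.$$
The result is within $\Lambda r$ of $\kappa^*$ with probability at least $1-e^{-D}$.

Run this procedure on the same data for each accuracy in Lemma A.1. Distances between the resulting kernels are known exactly. That lemma, with $r_*^2=\max(R^*,\rho_n^2)$, proves the theorem. ∎

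### C.3 Proof of Corollary 4.2

The class $\mathcal F$ contains all constants in $[-1,1]$, so the two-point bound gives $\mathfrak r_n\ge c/n$. Theorem 4.1, applied to a learner with worst-case risk at most $2\mathfrak r_n$, gives the upper bounds.

For the lower bound, encode a scalar label $z=\pm1$ as one of two outputs $y_\pm$. Then $f_h=a+bf$, where $a=(h(y_+)+h(y_-))/2$ and $b=(h(y_+)-h(y_-))/2$. Since $|a|+|b|\le1$, condition (1) holds. An estimate of $f_h$ yields an estimate of $f$. Choosing $b$ arbitrarily close to $\omega$ gives $\mathfrak M_n\ge\omega^2\mathfrak r_n$.

Next fix $y_0,\dots,y_n$ and draw uniform signs $\sigma_1,\dots,\sigma_n$. Generate $Y$ independently of $X$ by drawing $i$ uniformly from $[n]$, and returning $y_i$ if $\sigma_i=1$ and $y_0$ otherwise. Condition (1) again holds.

Reveal the sampled indices and their signs, and let $U$ be the set of unseen indices. By symmetry of the unseen signs, every estimator satisfies
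$$\mathbb E\,\mathcal E_{\mathcal G}^{1/2}\ge\mathbb E\sup_{h\in\mathcal G}\Big|\frac1{2n}\sum_{i\in U}\sigma_i\big(h(y_i)-h(y_0)\big)\Big|.$$
Each index is unseen with probability $(1-1/n)^n\ge1/4$. Applying Jensen's inequality to $U$ and optimising the points gives $\mathfrak M_n^{1/2}\ge(\rho_n-n^{-1/2})/8$. Together with $\mathfrak M_n\ge\omega^2\mathfrak r_n\ge c\,\omega^2/n$, this proves the claim. ∎

## D. Lower bounds

In D.1 and D.3, put $d=\lfloor n^{1/3}\rfloor$ and use the linear kernel on $\{0,\pm e_1,\dots,\pm e_d\}$.

### D.1 Proof of Theorem 5.1

Define $p$ by $(1-p)^N=1/d$, and put $q=1/d-p$. Since $p\le(\log d)/n$, we have $q\ge1/(2d)$ for large $n$.

The distributions are indexed by sign vectors $\sigma_1,\dots,\sigma_d\in\{\pm1\}^{2N}$. The input space is the disjoint union of $[d]\times[2N]$ and $[d]\times\{\pm1\}^{2N}$.

- Each ordinary input $(k,i)$ has probability $q/(2N)$ and output $\sigma_k(i)e_k$.
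- Each *key* $(k,\sigma_k)$ has probability $p$ and output $0$.

Thus $f_h(k,i)=h_k\sigma_k(i)$. If key $k$ occurs in its sample, the learner predicts the clipping of $\hat h_k\sigma_k(i)$ at $(k,i)$, where
$$\hat h_k=\frac1{nq}\sum_{l:\,x_l=(k,i_l)}z_l\,\sigma_k(i_l).$$
Everywhere else it predicts zero. The variable $\hat h_k$ has mean $h_k$ and variance at most $1/(nq)$. Hence
$$R^*+1/n\le q(1-p)^n+(d+1)/n\le3d^{-1-n/N}.$$

Let $Z$ count the keys missing from $N$ observations. Then $\mathbb EZ=1$ and $\mathbb EZ^2=1+d(d-1)(1-2p)^N\le2$, so $\Pr(Z\ge1)\ge1/2$.

Give the sign vectors the uniform prior. If key $k$ is missing, at least half of the entries of $\sigma_k$ remain uniform given the data. The conditional risk in direction $e_k$ is then at least $q/2$. The Bayes risk is therefore at least $1/(8d)$, which is at least $d^{n/N}(R^*+1/n)/24$. ∎

### D.2 Proof of Proposition 5.2

Put $M=\lceil e^{\sqrt n}\rceil$, $p=(\log n)/n$ and $N=\lfloor n^{3/2}/(2\log n)\rfloor$. Let $\mathcal Y=\{\pm1\}^M$ and $\mathcal G=\{\langle h,\cdot\rangle:\|h\|_1\le1\}$. Then $\rho_n^2\le2\log(2M)/n$.

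Fix $\sigma_1,\dots,\sigma_M\in\{\pm1\}^{2N}$. An input consists of a uniform $i\in[2N]$ and an independent list, which contains each key $(k,\sigma_k)$ independently with probability $p$. The output is $(\sigma_k(i))_{k\le M}$.

The learner performs least squares over the absolutely convex hull of the functions $\sigma_k$ listed in its sample. The lists are independent of the indices and labels. The Rademacher bound therefore gives expected estimation error at most $C\sqrt{\log(2M)/n}$. The expected approximation error is at most $\mathbb E\sum_{k\text{ missing}}|h_k|\le(1-p)^n\le1/n$. Thus $R^*\le Cn^{-1/4}$.

In $N$ observations, keys are missing independently, each with probability at least $e^{-2pN}\ge1/M$. Some key is therefore missing with probability at least $1-1/e$. Under the uniform prior, the corresponding coordinate has conditional risk at least $1/2$. ∎

### D.3 Proof of Theorem 5.3

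Put $t=\log(12Q)\le d$ and $b=1/(2\sqrt t)$. We use one concentration fact. Let $\xi_1,\dots,\xi_n\in\{\pm1\}^{d+1}$ be independent, with densities at most $2$ relative to the uniform law. Their projections on unit vectors have tails at most $4e^{-s^2/2}$. Sub-Gaussian concentration and a $1/2$-net give, with probability at least $1-e^{-d}$,
$$\Big\|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le C\sqrt{d/n}\le C_0/d.\tag{7}$$
Put $C_1=C_0+1$.

**The instance.** Let $X$ be uniform on $[m]$, where $m\to\infty$ with $n$ and $N$ fixed. Draw $\theta\in\{\pm1\}^d$ and all $\Phi(x)=(\phi(x),\psi(x))\in\{\pm1\}^d\times\{\pm1\}$ independently and uniformly. Given $X=x$, draw $k$ uniformly from $[d]$ and set $Y=se_k$, where the sign $s$ has mean $\phi_k(x)/2+b\theta_k\psi(x)$. Then
$$f_h=\langle\alpha,\phi\rangle+\beta\psi,\qquad\alpha=\frac h{2d},\qquad\beta=\frac{b\langle\theta,h\rangle}d.$$
The learner computes $(\hat\alpha,\hat\beta)=n^{-1}\sum_iz_i\Phi(x_i)$. It returns $\hat\beta\psi$ if its inputs are distinct, $\|\hat\alpha\|\le C_1/d$ and $|\hat\beta|>4C_1/d$. Otherwise it returns zero.

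**The scalar risk.** As $m\to\infty$, the probability of repeated inputs vanishes and the law of $\Phi(X)$ tends in probability to the uniform law. The risks converge uniformly in $h$ and $\theta$ to those of this limiting model.

In the limit, $z_i\Phi(x_i)$ has density at most $2$ and mean $(\alpha,\beta)$. On (7), the test on $\hat\alpha$ passes, and the returned coefficient of $\psi$ is within $5C_1/d$ of $\beta$. Hence $R^*\le C/d^2$ with probability tending to one.

**The calls.** Condition on the $N$ observed inputs being distinct. The data are then independent of $\theta$. Given the data and $\theta$, the vectors $\Phi(x)$ are independent, with densities at most $2$. Their means are $(y/2,\,b\langle\theta,y\rangle)$ at an input observed with output $y$, and zero at unobserved inputs.

Consider the run of the estimator in which every call is answered by zero. Its calls and its output $\nu_0$ depend only on the data and its own randomness. For a call with distinct inputs, the conditional mean of $(\hat\alpha,\hat\beta)$ is $(v/2,\,b\langle\theta,v\rangle)$, where $v$ is independent of $\theta$.

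If (7) holds and the true answer is nonzero, then $\|v\|\le4C_1/d$ and $b|\langle\theta,v\rangle|>3C_1/d$. This forces $|\langle\theta,v\rangle|>\frac32\sqrt t\,\|v\|$, which has probability at most $2e^{-t}$ by Hoeffding's inequality. The actual run therefore differs from the zero-answer run with probability at most $Q(e^{-d}+2e^{-t})\le1/4$.

**The embedding risk.** Take $h=\theta/\sqrt d$, so that $\beta=b/\sqrt d$. At each unobserved input, independently, $|\langle h,\nu_0(x)\rangle-f_h(x)|\ge\beta$ with conditional probability at least $1/2$. Thus $\mathcal E[\nu_0]\ge\beta^2/3=1/(12dt)$ with probability tending to one, uniformly over estimators.

For large $m$, with probability at least $1/2$, both $R^*\le C/d^2$ and $\mathcal E[\hat\mu]\ge1/(12dt)$ hold. Some fixed $(\Phi,\theta)$ therefore satisfies the first inequality and has $\mathbb E\,\mathcal E[\hat\mu]\ge1/(24dt)$. ∎
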